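# The Limits of Adaptive Null Sampling in Structured Hypothesis Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

When p-values are estimated from finitely many null draws, adaptive allocation is expected to give a quadratic saving. With $m$ draws per hypothesis on average, the power lost relative to exact p-values should fall from order $1/m$ to order $1/m^2$. Perets and Mannor proposed an allocation policy for hypotheses coupled by a kernel, and left the resulting bandit problem open. We determine optimal rates in the Gaussian-prior form of their model under strong regularization, and show that structure can remove the saving.

For kernels with locality exponent $\beta\in[0,1/2)$ and sufficiently many hypotheses, the smallest loss over all sequential policies and decision rules has order $m^{-1/(1-\beta)}$. Our bounds match in the budget, the number of hypotheses and the regularization, with no logarithmic gap. Explicit well-conditioned kernels realize every such exponent. At $\beta=0$, no policy improves on the rate of uniform allocation. For nonnegative kernels the rate $1/m^2$ survives, but when hypotheses are coupled it requires heavy sampling of some that are already decided.

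## 1 Introduction

Suppose an analyst has $N$ related hypotheses and can afford $m$ null draws for each, on average. A few draws settle most of them, so the rest of the budget can go to those near the rejection cutoff. Without structure, this makes $m$ draws worth about $m^2$ uniformly allocated ones.

Perets and Mannor [1] bring this idea to structured problems, where a kernel pools evidence about the prior null probability. Even exact p-values leave that prior uncertain, a limit they call the *variance floor*. Their policy approaches the floor by sampling ambiguous hypotheses and, occasionally, decided neighbors called *helpers*. They evaluate it experimentally and pose the associated bandit problem as their second limitation. Three questions arise. First, how quickly can any policy approach the floor? Second, which property of the kernel sets that rate? Third, are helpers necessary?

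We answer all three. The table gives the power lost relative to exact p-values, for fixed regularization and large $N$.

| Kernel | Allocation | Power lost |
|---|---|---|
| Any | Uniform | $\Theta(m^{-1})$ |
| Locality exponent $\beta\in[0,1/2)$ | Optimal | $\Theta(m^{-1/(1-\beta)})$ |
| Nonnegative or row-summable | Optimal | $\Theta(m^{-2})$ |
| No isolated hypotheses | $O(m)$ draws at each clear case, unlimited elsewhere | $\Omega(m^{-1})$ |

The second row is the main result. Pooling makes each decision depend on many other p-values. If this dependence is spread widely enough, almost every hypothesis is a useful helper for some ambiguous one, and the budget cannot be concentrated.

Section 2 reviews related work and Section 3 sets up the model. Section 4 states the bounds, Section 5 gives a policy attaining them, and Section 6 constructs the kernels. Full proofs are in the appendices.

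## 2 Preliminary Definitions and Related Works

**Marginal FDR and power.** Let $\theta_i=1$ indicate an alternative and $\delta_i=1$ a rejection. Define
$$\Pi(\delta)=\frac1N\,\mathbb E\sum_i\delta_i\theta_i,\qquad \Gamma(\delta)=\frac1N\,\mathbb E\sum_i\delta_i(1-\theta_i-\tau).$$
We call $\delta$ *valid* if $\Gamma(\delta)\le0$, that is, if its marginal FDR is at most $\tau$. The power comparison in [1] uses the same criterion. Given exact p-values, the best valid rule thresholds the posterior null probability [3]. The kernel framework originates in [2].

**Adaptive null sampling** goes back at least to Besag and Clifford [4]. The closest result is by Zhang, Zou and Tse [5]. They reproduce the Benjamini–Hochberg output based on $n$ draws per hypothesis with $\tilde O(\sqrt n)$ draws per hypothesis, and prove this optimal up to logarithms. Nested simulation shows a similar quadratic saving [6, 7]. These problems have no kernel coupling, and we do not claim the quadratic saving itself as new.

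**Structured bandits.** Thresholding graph bandits [8] use similarity between arms to classify each arm's own mean, with a lower bound for disjoint cliques. Here the correct decision at one arm depends on the means of all the others. Transductive linear bandits [9] share this feature and describe instance complexity through a design problem. Maiti, Xu and Jamieson [10] study when adaptivity helps to find one good arm. We consider $N$ simultaneous nonlinear decisions, and obtain the rate explicitly from the kernel.

**Borrowed techniques.** We use the Helffer–Sjöstrand covariance representation [11], commutators to propagate off-diagonal decay as in [12], Neyman allocation, and the orthogonality argument for decision trees of O'Donnell and Servedio [13].

## 3 Problem Setup and Methods

We use the three layers of [1].

**Structural layer.** The penalty $\lambda\|\cdot\|^2_{\mathcal H_K}$ of [1] corresponds to a Gaussian prior with covariance $\eta K$, where $\eta=1/(2\lambda)$ and $K$ is the Gram matrix. We draw $G\sim\mathcal N(0,\eta K)$ and use a link $\sigma$ to keep probabilities in range. Given $G$, the labels are independent with $\Pr(\theta_i=0\mid G)=\sigma(G_i)$.

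**Latent p-value layer.** Given the labels, the $p_i$ are independent. They are uniform under the null and have the $\mathrm{Beta}(a,b)$ density $f$ under the alternative.

**Observation layer.** Each null draw at $j$ returns an independent $\mathrm{Bernoulli}(p_j)$ variable. A *procedure* chooses draws sequentially, stops almost surely, and outputs $\delta\in\{0,1\}^N$. It may randomize and may know every model parameter, but it does not see $G$, $\theta$ or $p$. If it takes $m_j$ draws at $j$, it has *budget* $m\ge1$ when $\mathbb E\sum_jm_j\le Nm$.

**Standing assumptions.**

- The shapes satisfy $0<a\le1/2$ and $b\ge3/2$. This includes the $\mathrm{Beta}(0.3,3)$ and $\mathrm{Beta}(0.5,6)$ alternatives of [1].
- The link $\sigma:\mathbb R\to[\alpha_-,\alpha_+]\subset(0,1)$ has three bounded continuous derivatives, $\sigma'(0)\ne0$, and $0<\tau<\alpha_-$.
- We have $N\ge8$, and $K$ is positive semidefinite with $K_{ii}=1$ and operator norm $\|K\|\le\kappa$.
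- The regularization is strong: $\eta\le\eta_0$ for a small constant $\eta_0$.

All constants, including $\eta_0$ and those hidden in $\asymp$, depend only on $a,b,\sigma,\tau,\kappa$ and the exponent $\beta$ below.

### 3.1 The benchmark at the floor

Let $\ell_i=\Pr(\theta_i=0\mid p_1,\dots,p_N)$ and $\delta_i^t=\mathbb 1\{\ell_i\le t\}$. The *oracle* is $\delta^*=\delta^{t^*}$, where $t^*\in(\tau,1)$ solves $\Gamma(\delta^{t^*})=0$. It is the best valid rule with unlimited draws (Lemma 2). The *disagreement* and *regret* of a procedure are
$$\mathcal D=\frac1N\sum_i\Pr(\delta_i\ne\delta_i^*),\qquad \mathcal R=\Pi(\delta^*)-\Pi(\delta).$$
Write $\mathcal D^*(m)$ and $\mathcal R^*(m)$ for their infima over valid procedures with budget $m$.

### 3.2 Locality of the kernel

For $\chi\in\mathbb R^N$, put $[K,\chi]=K\operatorname{diag}(\chi)-\operatorname{diag}(\chi)K$. If $\chi$ is the indicator of a cluster, then $\|[K,\chi]\|$ is the norm of the block of $K$ linking that cluster to its complement.

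**Definition 1.** The kernel is *$\beta$-local* if, for every $i$ and integer $n\ge1$, some $\chi$ with $\chi_i=1$ and at most $n$ nonzero entries satisfies
$$\|[K,\chi]\|\le\kappa n^{-\beta}.$$
It is *$\beta$-spread* if, for every integer $1\le n\le N/8$, deleting any $2n$ entries from any row leaves Euclidean norm at least $n^{-\beta}/\kappa$.

A kernel with both properties has *locality exponent* $\beta$. We write $B_{i,n}$ for the support of $\chi$. Thus $B_{i,1}=\{i\}$, and we take $\chi\equiv1$ when $n\ge N$. Every kernel is $0$-local, since the indicator of $\{i\}$ is admissible.

## 4 Allocation Rules and Their Limits

We begin with two baselines that hold for every kernel.

**Proposition 1 (Baselines).** We always have $\mathcal D^*(m)\ge c/m$ and $\mathcal R^*(m)\ge c/m^2$. If every hypothesis receives exactly $m$ draws, the smallest disagreement of a valid rule is $\asymp m^{-1/2}$ and the smallest regret is $\asymp m^{-1}$.

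**Theorem 1 (Optimal rate).** Let $K$ have locality exponent $\beta\in[0,1/2)$. For every $m\ge1$,
$$\mathcal D^*(m)\asymp\varepsilon,\qquad\mathcal R^*(m)\asymp\varepsilon^2,$$
where
$$\varepsilon=\frac1m+\min\left\{\Big(\frac{\eta^2}{m}\Big)^{\frac1{2-2\beta}},\ \frac{\eta^2N^{1-2\beta}}{m}\right\}.\tag{1}$$
The upper bounds need only $\beta$-locality. The lower bound on disagreement also holds for procedures that are not valid.

For fixed $\eta$ and $m\le\eta^2N^{2-2\beta}$, the optimal regret therefore has order $m^{-1/(1-\beta)}$. At $\beta=0$ this is the rate of uniform allocation. The disagreement bound applies to the policy of [1], followed by either of its decision rules, and to any refinement of them.

*Proof walkthrough (full proof in Appendices C and D).* At resolution $s$, a fraction of order $s$ of the hypotheses is ambiguous. A policy can concentrate draws on them and on their $n$ most influential neighbors only while $ns\ll1$. Beyond $n\approx1/s$ neighbors, the demand for help is nearly the same everywhere, so a typical helper receives $O(m)$ draws. These helpers leave noise of size $\eta n^{-\beta}/\sqrt m$ in each score. Equating this with $s$ gives the first term of the minimum in (1). The second term arises because $n\le N$.

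The difficulty is that a policy chooses its helpers after seeing data. We reveal the surface and a common block of draws for free, linearize the distant contribution to each score, and bound its correlation with any adaptive decision.

The slow rates need a kernel with negative entries. Let $|K|$ denote the entrywise absolute value.

**Theorem 2 (When the quadratic saving survives).** If $\||K|\|\le\kappa$, then $\mathcal D^*(m)\asymp m^{-1}$ and $\mathcal R^*(m)\asymp m^{-2}$.

This covers every nonnegative kernel satisfying the standing assumptions, and every kernel with bounded absolute row sums. Even then, sampling only ambiguous hypotheses is not enough.

**Theorem 3 (Helpers are necessary).** Suppose $\sum_{j\ne i}K_{ij}^2\ge\kappa^{-2}$ for all $i$. There is a constant $\Delta>0$ with the following property. If a procedure satisfies
$$\frac1N\sum_j\Pr\big(m_j>M,\ |\ell_j-t^*|>\Delta\big)\le\frac{\Delta\eta}{\sqrt M}\tag{2}$$
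for an integer $M\ge4$, then $\mathcal D\ge c\eta/\sqrt M$. If it is also valid, then $\mathcal R\ge c\eta^2/M$. Its total budget may be arbitrary.

For large $m$, take $M$ to be a small multiple of $\eta^2m^2$. Any valid procedure with regret $O(m^{-2})$ must then violate (2). In expectation, it gives more than $c\eta^2m^2$ draws each to at least $cN/m$ hypotheses that are far from the cutoff.

## 5 Uncertainty and Optimal Allocation

Put $y(p)=f(p)/(1+f(p))$, extended continuously to $[0,1]$, and let $y_j=y(p_j)$. The leave-one-out prior
$$\pi_i=\mathbb E[\sigma(G_i)\mid(p_j)_{j\ne i}]$$
is a smooth function of $y\in[0,1]^N$. Its derivative $J_{ij}(y)=\partial\pi_i/\partial y_j$ is the influence of $j$ on $i$.

Given a budget $m$ and a resolution $\varepsilon$, we look for deterministic weights $w_{ij}\ge0$ with $w_{ii}=1$ such that
$$\max_i\sup_y\sum_j\frac{J_{ij}(y)^2}{w_{ij}+m\varepsilon^2}\le C,\qquad\frac1N\sum_{i,j}w_{ij}\le Cm\varepsilon.\tag{3}$$

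**The policy at cutoff $t$.** Give every hypothesis $\lceil m\rceil$ draws and mark it ambiguous. Start at the smallest scale $s=2^r\varepsilon$ that is at least $1$, and repeat:

1. Each ambiguous $i$ orders $\lfloor w_{ij}/s^2\rfloor$ new draws at every $j$.
2. Compute $\hat\ell_i$, the posterior null probability given all draws so far.
3. For each ambiguous $i$, if $|\hat\ell_i-t|>s\sqrt{s/\varepsilon}$ or $s=\varepsilon$, set $\delta_i=\mathbb 1\{\hat\ell_i\le t\}$ and mark $i$ decided.
4. Stop if $s=\varepsilon$. Otherwise halve $s$.

**Proposition 2.** Suppose (3) holds and $\varepsilon$ is below a small constant. A random choice between two cutoffs then gives a valid procedure with budget $Cm$, disagreement at most $C\varepsilon$, and regret at most $C\varepsilon^2$.

Appendix C proves this and supplies weights for Theorems 1 and 2.

## 6 Examples

**Hierarchical kernels with every exponent.** Place $N=2^d$ hypotheses at the leaves of a binary tree. Let $W_r$ be a Hadamard matrix of order $2^r$. For $0\le r<d$, let $U_r$ be block diagonal with blocks
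$$2^{-r/2}\begin{pmatrix}0&W_r\\W_r^\top&0\end{pmatrix}.$$
Thus $U_r$ is symmetric and orthogonal, and couples sibling subtrees of size $2^r$. Different levels occupy disjoint off-diagonal entries. For $0<\beta<1/2$, set
$$K=I+c_\beta\sum_{r<d}2^{-\beta r}U_r,\qquad c_\beta=\frac{1-2^{-\beta}}2.$$
This kernel has unit diagonal and spectrum in $[1/2,3/2]$.

To check locality for $n<N$, let $\chi$ indicate the subtree containing $i$ of size $2^r\in(n/2,n]$. It commutes with all levels below $r$, so $\|[K,\chi]\|\le2^{-\beta r}\le2n^{-\beta}$. To check spread, choose $r$ with $4n\le2^r<8n$. Deleting $2n$ entries leaves at least half of that level, and hence squared norm at least $c_\beta^2(8n)^{-2\beta}/2$. So $K$ has locality exponent $\beta$, with $\kappa$ independent of $N$.

These matrices meet the kernel conditions in Assumptions 1 and 3 of [1]. They are not row-summable, a further property that [1] uses when analyzing its second decision rule.

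**The spectrum does not determine the rate.** The kernels $I+\frac12U_0$ and $I+\frac12U_{d-1}$ have the same eigenvalues, diagonal and Euclidean row norms. The first is nonnegative, so its optimal regret has order $m^{-2}$. The second has locality exponent $0$, so its optimal regret has order $m^{-1}$ for fixed $\eta$ and $m\le\eta^2N^2$.

**High-dimensional features.** Let $K_{ij}=\langle x_i,x_j\rangle$ for independent uniform $x_i\in\{\pm N^{-1/2}\}^N$. Its largest eigenvalue tends to $4$ in probability [14]. Given $x_i$, the off-diagonal entries of row $i$ are independent. Each exceeds $1/(2\sqrt N)$ in absolute value with probability above $0.6$ for large $N$. By Hoeffding's inequality and a union bound, with probability tending to one every row has at least $N/2$ such entries. This ordinary linear kernel therefore has locality exponent $0$.

## 7 Conclusions and Limitations

The benefit of adaptive null sampling depends on how widely the kernel spreads influence. It ranges from a quadratic saving to no improvement in rate. Helper sampling is necessary for the quadratic saving, but for spread kernels no choice of helpers attains it.

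**Limitations.** (1) We assume strong regularization and restrict the Beta shapes. The structural term in (1) dominates only once $m\gtrsim\eta^{-2/(1-2\beta)}$. (2) The attaining policy uses the model parameters, and its marginal FDR is averaged over the prior. The lower bounds hold even for procedures that know those parameters. (3) We do not treat $\beta=1/2$, or determine whether the greedy policy of [1] attains the optimal rates.

## Appendix A. Tools and notation used throughout

We use three standard facts.

**(T1) Moment Efron–Stein inequality [15].** Let $F$ be a function of independent variables, and let $\Delta_jF$ be its change when variable $j$ is independently resampled. For $q\ge2$,
$$\|F-\mathbb EF\|_q\le C_q\Big\|\Big(\sum_j(\Delta_jF)^2\Big)^{1/2}\Big\|_q.$$

**(T2) Strongly log-concave laws [11, 16].** Let $\mu\propto e^{-\Phi}$ with $\frac12I\preceq\nabla^2\Phi\preceq2I$. Every $1$-Lipschitz $F$ satisfies $\|F-\mu(F)\|_8\le C$. For smooth $F_1,F_2$ with bounded gradients,
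$$\operatorname{Cov}_\mu(F_1,F_2)=\int_0^\infty\mu(\nabla F_1\cdot\nabla P_TF_2)\,dT,$$
where $P_T$ is the semigroup of $dX=-\nabla\Phi(X)\,dT+\sqrt2\,dB$.

**(T3) Change of measure [17].** If $p$ and $p'$ differ only at $i$, the KL divergence between the laws of a procedure's output is at most $\mathbb E_p[m_i]\operatorname{kl}(p_i,p_i')$.

Set
$$\phi(g,z)=\sigma(g)(1-z)+(1-\sigma(g))z,$$
which lies in $[c,1]$ for $z\in[0,1]$. Let $\nu_y$ be the law $\mathcal N(0,\eta K)$ reweighted by $\prod_j\phi(G_j,y_j)$. At the true $y$, this is the posterior of $G$ given $p$.

Write $y^{j\to z}$ for $y$ with coordinate $j$ replaced by $z$. Since $\phi(g,1/2)$ is constant, setting a coordinate to $1/2$ removes that observation. Hence $\pi_i(y)=\nu_{y^{i\to1/2}}(\sigma(G_i))$ and $J_{ii}=0$. Bayes' rule gives
$$\ell_i=\frac{\pi_i(1-y_i)}{\pi_i(1-y_i)+(1-\pi_i)y_i}.\tag{4}$$
Finally, let $u$ be an antiderivative of $u'(z)=-\sigma'(0)^2/\phi(0,z)^2$.

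## Appendix B. Influence and uncertainty

### B.1 The influence operator

**Lemma 1.** For $j\ne i$, let $\nu'$ be $\nu_y$ with both $y_i$ and $y_j$ set to $1/2$, and put $\rho_{ij}(y)=\nu'(|G_i|+|G_j|)$. There are remainders $r_{ij}(y)$ such that the following hold for all $y$ and $z$.

(i) $|J_{ij}(y^{j\to z})|\asymp|J_{ij}(y)|$.

(ii) $|J_{ij}(y^{j\to z})-\eta K_{ij}u'(z)|\le C|r_{ij}(y)|+C\eta|K_{ij}|\rho_{ij}(y)$.

(iii) If $\chi_i=1$, then, with sums over $\{j:\chi_j=0\}$,
$$\sum K_{ij}^2\le\|[K,\chi]\|^2,\quad\sum J_{ij}^2\le C\eta^2\|[K,\chi]\|^2,\quad\sum r_{ij}^2\le C\eta^4\|[K,\chi]\|^2.$$
In particular, $\sum_jJ_{ij}^2\le C\eta^2$.

(iv) If $\||K|\|\le\kappa$, then $|J_{ij}(y)|\le\bar J_{ij}$ for a deterministic nonnegative matrix with $\|\bar J\|\le C$.

*Proof.* **Step 1: Covariance representation.** Set $y_i=1/2$ and $\nu=\nu_y$. Differentiation gives
$$J_{ij}=\operatorname{Cov}_\nu\big(\sigma(G_i),\,\partial_z\log\phi(G_j,y_j)\big),\qquad\partial_g\partial_z\log\phi=-\sigma'/\phi^2.$$
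Put $U(g)=-\sum_l\log\phi(g_l,y_l)$. Its Hessian is diagonal with bounded entries. Write $G=(\eta K)^{1/2}X$, where $X$ has potential $|x|^2/2+U((\eta K)^{1/2}x)$. This satisfies (T2) for small $\eta$.

Let $G_T$ be the image of the stationary diffusion. Its drift is $-G_T-\eta K\nabla U(G_T)$. Its derivative with respect to $G_0$ is therefore $e^{-T}Q_T$, where
$$\dot Q_T=-\eta KV_TQ_T,\qquad Q_0=I,\qquad V_T=\nabla^2U(G_T).$$
By (T2),
$$J_{ij}=-\eta\int_0^\infty e^{-T}\,\mathbb E\left[\frac{\sigma'(G_{0,i})\sigma'(G_{T,j})}{\phi(G_{T,j},y_j)^2}(Q_TK)_{ji}\right]dT.\tag{5}$$
Splitting $Q_TK=K+(Q_T-I)K$ writes this as $J_{ij}=\eta K_{ij}\zeta_{ij}+r_{ij}$.

The fraction in (5) is bounded and Lipschitz in $(G_{0,i},G_{T,j})$, and equals $-u'(y_j)$ at the origin. Also $d\nu/d\nu'\le C$. Stationarity thus gives
$$|\zeta_{ij}|\le C,\qquad|\zeta_{ij}-u'(y_j)|\le C\rho_{ij}.\tag{6}$$

**Step 2: Decay.** Iterating the differential equation yields
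$$(Q_T-I)K=\sum_{l\ge1}(-\eta)^l\int_{T>T_1>\dots>T_l>0}KV_{T_1}K\cdots V_{T_l}K\;dT_1\cdots dT_l.$$
Diagonal matrices commute with $\operatorname{diag}(\chi)$. The product rule for commutators gives
$$\|[(Q_T-I)K,\chi]\|\le(e^{C\eta T}-1)\|[K,\chi]\|.$$
For any matrix $A$, we have $A_{ji}=[A,\chi]_{ji}$ when $\chi_i=1$ and $\chi_j=0$. This proves the first bound in (iii). Minkowski's inequality in (5) proves the third, and the second follows from these two.

Bounding the same series entrywise proves (iv), with $\bar J=C\eta\sum_{l\ge0}(C\eta)^l|K|^{l+1}$.

**Step 3: Dependence on one coordinate.** Put $\bar\phi(z)=\nu'(\phi(G_j,z))$. As a function of $y_j$, $\pi_i$ is a ratio of affine functions with denominator $\bar\phi$. Hence
$$J_{ij}(y^{j\to z})=J_{ij}(y)\frac{\bar\phi(y_j)^2}{\bar\phi(z)^2},\qquad\text{while}\qquad u'(z)=u'(y_j)\frac{\phi(0,y_j)^2}{\phi(0,z)^2}.$$
The first identity proves (i). Since $|\bar\phi(z)-\phi(0,z)|\le C\rho_{ij}$, the two identities and (6) prove (ii). ∎

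### B.2 Scores near the cutoff

Once $t^*$ is known to exist, define
$$Z_i=\frac{t^*y_i}{t^*y_i+(1-t^*)(1-y_i)},\qquad S_i=\pi_i-Z_i.$$

**Lemma 2.**

(i) The cutoff $t^*$ exists, is unique, and lies in $[\tau+c,1-c]$.

(ii) Given $G$ and $(p_j)_{j\ne i}$, both $\ell_i$ and $Z_i$ have densities bounded above and below on each fixed compact subinterval of $(0,1)$.

(iii) The variables $S_i$ and $\ell_i-t^*$ have the same sign and comparable magnitude. For $i\ne j$ and $x,x'>0$,
$$\Pr(|S_i|\le x)\le Cx,\qquad\Pr(|S_i|\le x,\ |S_j|\le x')\le Cxx'.$$

(iv) Every procedure satisfies
$$\mathcal R=\frac{1-\tau}{t^*-\tau}\cdot\frac1N\sum_i\mathbb E\big[|\ell_i-t^*|\mathbb 1\{\delta_i\ne\delta_i^*\}\big]-\frac{1-t^*}{t^*-\tau}\,\Gamma(\delta).\tag{7}$$
Every valid procedure has $\mathcal R\ge c\mathcal D^2$.

*Proof.* The conditional density of $p_i$ is $\sigma(G_i)+(1-\sigma(G_i))f$. The map $y(\cdot)$ is a decreasing diffeomorphism of $(0,1)$, and $\pi_i\in[\alpha_-,\alpha_+]$ does not depend on $p_i$. Thus (4) proves (ii) for $\ell_i$.

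The function $t\mapsto\Gamma(\delta^t)$ is continuous and strictly increasing on $[\tau,1]$. It is at most $-c$ at $\tau$ and at least $\alpha_--\tau$ at $1$. It increases by at most $t-\tau$ on $[\tau,t]$. On $[t,1]$ it increases by at most $\max_i\Pr(\ell_i>t)$, which tends to zero uniformly as $t\to1$ by (4). This proves (i), and (ii) for $Z_i$ follows.

For (iii), use
$$\ell_i-t^*=S_i\,\frac{t^*y_i+(1-t^*)(1-y_i)}{\pi_i(1-y_i)+(1-\pi_i)y_i}.$$
The first probability bound follows from (ii). For the second, we may assume that $x\le x'$ and that $x'$ is small. Condition on $G$ and all p-values other than $p_i,p_j$. Then $Z_i$ and $Z_j$ are independent. By Lemma 1(iii), $\pi_i$ is a $\frac12$-Lipschitz function of $Z_j$, and $\pi_j$ is a $\frac12$-Lipschitz function of $Z_i$. The event therefore confines $Z_j$ to an interval of length $4x'$. Given $Z_j$, it confines $Z_i$ to an interval of length $2x$.

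For (iv), draws and labels are independent given $p$, so $1-\theta_i$ may be replaced by $\ell_i$ in $\Pi$ and $\Gamma$. Then (7) follows from
$$(t^*-\tau)(1-\ell)=(1-\tau)(t^*-\ell)+(1-t^*)(\ell-\tau).$$
By (iii), the average in (7) is at least $x(\mathcal D-Cx)$ for all $x>0$. Take $x=\mathcal D/(2C)$. ∎

### B.3 What the draws reveal

Let $\mathcal F$ be a sampling history with $k_j$ ones among $m_j\ge1$ draws at each $j$. Whatever the policy, its likelihood is proportional to $\prod_jp_j^{k_j}(1-p_j)^{m_j-k_j}$. Given $(G,\mathcal F)$, the $p_j$ are therefore independent. Each is a mixture of $\mathrm{Beta}(k_j+1,m_j-k_j+1)$ and $\mathrm{Beta}(k_j+a,m_j-k_j+b)$. Given $\mathcal F$ alone, $G$ has law $\nu_{\hat y}$ for some $\hat y\in[0,1]^N$.

**Lemma 3.** For every history,
$$\mathbb E\big[|y_j-y(k_j/m_j)|^8\mid G,\mathcal F\big]\le Cm_j^{-4}.\tag{8}$$
For a fixed number $M\ge4$ of draws,
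$$\mathbb E\big[(y_j-y(k_j/M))^2\mid p\big]\le\frac CM,\qquad\mathbb E\big[\operatorname{Var}(u(y_j)\mid G,k_j)\mid G\big]\ge\frac cM.\tag{9}$$

*Proof.* The restrictions on $a,b$ give $|y'(p)|\le C/\sqrt{p(1-p)}$. So $y(p)$ is a Lipschitz function of the unit vector $(\sqrt p,\sqrt{1-p})$.

Under either Beta component, this vector is the direction of $(\sqrt X,\sqrt Y)$, for independent Gamma variables with shapes $k_j+O(1)$ and $m_j-k_j+O(1)$. We have $\|\sqrt X-\sqrt{k_j}\|_8\le C$. For $k_j=0$ this is immediate, and otherwise it follows from $\|X-k_j\|_8\le C\sqrt{k_j}$. The same holds for $Y$. Since $(\sqrt{k_j},\sqrt{m_j-k_j})$ has length $\sqrt{m_j}$, the two directions differ by at most $C/\sqrt{m_j}$ in $L^8$. This proves (8).

The first part of (9) follows from $\mathbb E(\sqrt{k/M}-\sqrt p)^2\le\operatorname{Var}(k/M)/p\le1/M$ and its counterpart for $1-p$.

For the second part, conditioning also on $\theta_j$ can only decrease the expected variance. With probability at least $c$, we have $\theta_j=0$ and $k_j\in[M/4,3M/4]$. By Stirling's formula, the posterior density is then at least $c\sqrt M$ on an interval of length $c/\sqrt M$ around $k_j/M$. On that interval $|(u\circ y)'|\ge c$. ∎

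**Lemma 4.** Let $v_i=\sup_y\sum_jJ_{ij}(y)^2/m_j$ and $\hat\ell_i=\mathbb E[\ell_i\mid\mathcal F]$. For every history,
$$\mathbb E\big[|\ell_i-\hat\ell_i|^8\mid\mathcal F\big]\le C(m_i^{-1}+v_i)^4.$$

*Proof.* First condition on $(G,\mathcal F)$, and let $y_j'$ be an independent copy of $y_j$. Put $q_j=J_{ij}(y^{j\to1/2})^2/m_j$, which does not depend on $y_j$. By Lemma 1(i),
$$\sum_jq_j\le Cv_i,\qquad(\Delta_j\pi_i)^2\le Cq_jm_j(y_j-y_j')^2.$$
Jensen's inequality and (8) give
$$\mathbb E\Big(\sum_j(\Delta_j\pi_i)^2\Big)^4\le Cv_i^3\sum_j\mathbb E[q_j]\,m_j^4\,\mathbb E(y_j-y_j')^8\le Cv_i^4.$$
By (T1), $\pi_i$ is within $C\sqrt{v_i}$ of $\Psi(G)=\mathbb E[\pi_i\mid G,\mathcal F]$ in conditional $L^8$.

The posterior formula defines $\Psi(g)$ for every $g\in\mathbb R^N$. Its $j$th derivative is the conditional covariance of $\pi_i$ with $\partial_g\log\phi(g_j,y_j)$, a bounded function of $y_j$ alone. Thus
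$$|\nabla\Psi|^2\le C\sum_j\mathbb E(\Delta_j\pi_i)^2\le Cv_i.$$
Apply (T2) to $\nu_{\hat y}$, in the coordinates used for Lemma 1. It puts $\Psi(G)$ within $C\sqrt{v_i}$ of $\mathbb E[\pi_i\mid\mathcal F]$ in $L^8$. Finally, (4) is Lipschitz in $(\pi_i,y_i)$, and (8) controls $y_i$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Proposition 2

Take $t$ in a small fixed neighborhood of $t^*$, and put $x_s=s\sqrt{s/\varepsilon}$.

**Step 1: Precision in one round.** If $i$ enters round $s$ ambiguous, then after that round
$$m_j\ge\max(m,w_{ij}/s^2)\ge\frac{w_{ij}+m\varepsilon^2}{2s^2}.$$
By (3) and Lemma 4, $\mathbb E[|\ell_i-\hat\ell_i|^8\mid\mathcal F]\le Cs^8$. Conditional Markov's inequality and Lemma 2(ii) give, for $x\ge s$,
$$\Pr(i\text{ enters round }s,\ |\hat\ell_i-t|\le x)\le2\Pr(|\ell_i-t|\le x+Cs)\le Cx.\tag{10}$$

**Step 2: Cost.** Applying (10) to the previous round shows that $i$ enters round $s$ with probability at most $Cx_s$. This also holds in the first round, where $x_s\ge1$. The expected number of draws is at most
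$$2Nm+C\sum_s\frac{x_s}{s^2}\sum_{i,j}w_{ij}\le2Nm+CNm\sum_s\sqrt{\varepsilon/s}\le CNm.$$

**Step 3: Errors.** Suppose $i$ is decided in round $s$ with $|\hat\ell_i-t|\in(x,2x]$, where $x\ge x_s$. If $\delta_i\ne\delta_i^t$, then $|\ell_i-\hat\ell_i|\ge|\ell_i-t|+x$. So the conditional expectation of $(|\ell_i-t|+\varepsilon)\mathbb 1\{\delta_i\ne\delta_i^t\}$ is at most $Cs^8/x^7$.

Multiply by (10) and sum over $x=x_s,2x_s,\dots$. The result is at most $Cs^8/x_s^6=C\varepsilon^3/s$. The remaining decisions occur in the last round with $|\hat\ell_i-t|\le\varepsilon$, and contribute at most $C\varepsilon^2$. Summing over rounds,
$$\mathbb E\big[(|\ell_i-t|+\varepsilon)\mathbb 1\{\delta_i\ne\delta_i^t\}\big]\le C\varepsilon^2.\tag{11}$$

**Step 4: Validity.** By (11), $|\Gamma(\delta)-\Gamma(\delta^t)|\le C\varepsilon$. By Lemma 2, $t\mapsto\Gamma(\delta^t)$ has slope at least $c$ near $t^*$. For a large constant $C_1$, the policies at $t^*\pm C_1\varepsilon$ therefore have values of $\Gamma$ with opposite signs. Randomize between them so that $\Gamma=0$.

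At either cutoff, $\delta_i^t\ne\delta_i^*$ only if $|\ell_i-t^*|\le C_1\varepsilon$, which has probability at most $C\varepsilon$. Together with (11) and (7), this gives $\mathcal D\le C\varepsilon$ and $\mathcal R\le C\varepsilon^2$. ∎

### C.2 Choice of weights

If $\varepsilon$ exceeds a fixed constant, rejecting nothing meets the bounds. Replacing $m$ by $m/C$ changes the claimed rates only by constants. It therefore suffices to verify (3).

**Theorem 1.** Let $n$ be the smallest power of two with $n\ge\min(N,1/\varepsilon)$. Definition (1) implies
$$\eta^2n^{1-2\beta}\le Cm\varepsilon.\tag{12}$$
For $j\ne i$, set
$$w_{ij}=\eta^2n^{1/2-\beta}\sum_{l=2,4,\dots,n}l^{-1/2-\beta}\,\mathbb 1\{j\in B_{i,l}\}.$$
Since $\beta<1/2$, we have $\sum_jw_{ij}\le1+C\eta^2n^{1-2\beta}\le Cm\varepsilon$.

Every $j\ne i$ in $B_{i,n}$ belongs to some $B_{i,l}\setminus B_{i,l/2}$. By Lemma 1(iii), that set contributes at most $C(l/n)^{1/2-\beta}$ to the first sum in (3). These contributions have bounded total. If any $j$ lies outside $B_{i,n}$, then $n<N$ and so $n\ge1/\varepsilon$. By (12), all such $j$ together contribute at most
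$$\frac{C\eta^2n^{-2\beta}}{m\varepsilon^2}\le\frac C{n\varepsilon}\le C.$$

**Theorem 2.** Take $\varepsilon=1/m$ and $w_{ij}=\bar J_{ij}\sum_l\bar J_{il}$ for $j\ne i$. The first sum in (3) is at most $1$. The second is at most $1+N^{-1}|\bar J\mathbf 1|^2\le1+\|\bar J\|^2$.

**Proposition 1.** With exactly $m$ draws everywhere, Lemmas 1 and 4 give the precision of Step 1 at $s=\varepsilon=m^{-1/2}$. Apply Steps 3 and 4 to this single round. ∎

## Appendix D. Proofs of the lower bounds

By Lemma 2(iv), it suffices to bound $\mathcal D$ from below.

### D.1 The cost of a hypothesis's own p-value

Condition on $G$ and $(p_j)_{j\ne i}$. The oracle rejects when $p_i\le p^\circ$, where $p^\circ$ lies in a fixed compact subinterval of $(0,1)$. Let $x$ be small and $0<z\le x$. By (T3) and Pinsker's inequality, the error probabilities at $p_i=p^\circ\pm z$ sum to at least $\frac12-Cx^2\,\mathbb E_{p^\circ+z}m_i$. The density of $p_i$ is at least $\alpha_-$, so the conditional error probability is at least
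$$\alpha_-\int_0^x\Big(\frac12-Cx^2\,\mathbb E_{p^\circ+z}m_i\Big)dz.$$
The same density bound shows that $\alpha_-\int_0^x\mathbb E_{p^\circ+z}m_i\,dz$ is at most the conditional mean of $m_i$. Averaging gives $\mathcal D\ge\alpha_-x/2-Cx^2m$, and we take $x=c/m$. When $m_i=m$ surely, we instead take $x=c/\sqrt m$ in the integral. This completes Proposition 1 and Theorem 2. ∎

### D.2 The cost of the other p-values

**Proposition 3.** Let $0<h\le1$. Suppose that each $i$ has a set $F_i\not\ni i$ and a vector $\chi$ with $\chi_i=1$ and $\chi=0$ on $F_i$, such that
$$\|[K,\chi]\|\le\kappa h,\qquad\sum_{j\in F_i}K_{ij}^2\ge h^2/\kappa^2.$$
Let $M\ge4$ be an integer and $s=\eta h/\sqrt M$. There are constants $C_*,c_*>0$ such that every procedure with
$$\Xi:=\frac1{Nh^2s}\sum_i\sum_{j\in F_i}K_{ij}^2\Pr\big(|S_i|\le C_*s,\ m_j>M\big)\le c_*$$
has $\mathcal D\ge cs$.

*Proof.* Write the potential draws at each hypothesis on an infinite tape. Let $\mathcal G$ be generated by $G$, the procedure's random seed, and the first $M$ entries of every tape. Let $\omega_j$ consist of $p_j$ and the rest of tape $j$. Given $\mathcal G$, the $\omega_j$ are independent. Define
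$$\xi_j=u(y_j)-\mathbb E[u(y_j)\mid\mathcal G],\qquad L_i=\eta\sum_{j\in F_i}K_{ij}\xi_j,$$
$$\bar\pi_i=\mathbb E[\pi_i\mid\mathcal G,(p_l)_{l\notin F_i}],\qquad e_i=\pi_i-\bar\pi_i-L_i.$$

**Step 1: Linearization.** We show that
$$\mathbb E|L_i|\ge c_1s,\qquad\mathbb EL_i^2\le Cs^2,\qquad\mathbb Ee_i^2\le C\eta s^2.\tag{13}$$
Given $G$, the $\xi_j$ are independent and centered. By Lemma 3, their variances are $\asymp1/M$ and their fourth moments are at most $C/M^2$. By Lemma 1(iii), $\sum_{j\in F_i}K_{ij}^2\asymp h^2$. Hence $\mathbb EL_i^2\asymp s^2$ and $\mathbb EL_i^4\le Cs^4$. Hölder's inequality gives the first bound.

The remainder $e_i$ has mean zero given $\mathcal G$ and $(p_l)_{l\notin F_i}$. For $j\in F_i$, resample $y_j$ to $y_j'$ given $\mathcal G$. By Lemma 1(ii),
$$|\Delta_je_i|=\left|\int_{y_j}^{y_j'}\big(J_{ij}(y^{j\to z})-\eta K_{ij}u'(z)\big)dz\right|\le C\big(|r_{ij}|+\eta|K_{ij}|\rho_{ij}\big)|y_j-y_j'|.$$
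The factor in parentheses on the right is a function of $p$. By (8) and (9), $\mathbb E[(y_j-y_j')^2\mid p]\le C/M$. Also, $\rho_{ij}$ is a conditional expectation of $|G_i|+|G_j|$, so $\mathbb E\rho_{ij}^2\le4\eta$. Now (T1) and Lemma 1(iii) give
$$\mathbb Ee_i^2\le\frac CM(\eta^4h^2+\eta^3h^2)\le C\eta s^2.$$

**Step 2: Decisions that turn on $L_i$.** For a constant $\gamma\in(0,1)$, let
$$A_i=\{|Z_i-\bar\pi_i|\le\gamma s\}.$$
The variables $\bar\pi_i,L_i,e_i$ involve neither $p_i$ nor tape $i$, so they are independent of $Z_i$ given $G$. By Lemma 2(ii), every nonnegative function $Y$ of them satisfies
$$c_2\gamma s\,\mathbb EY\le\mathbb E[\mathbb 1_{A_i}Y]\le C_2\gamma s\,\mathbb EY.\tag{14}$$
On $A_i$ we have $|S_i-L_i|\le\gamma s+|e_i|$. In particular,
$$\Pr(A_i)\le Cs,\qquad\mathbb E[\mathbb 1_{A_i}S_i^2]\le Cs^3.\tag{15}$$

Put $d_i=1-2\delta_i$. The oracle rejects exactly when $S_i\le0$. So on $A_i$,
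$$2|S_i|\mathbb 1\{\delta_i\ne\delta_i^*\}=|S_i|-d_iS_i\ge|L_i|-d_iL_i-2\gamma s-2|e_i|.$$
By (13) and (14), the terms other than $-d_iL_i$ contribute at least $\gamma s^2(c_1c_2-2C_2\gamma-C\sqrt\eta)$ to the expectation on $A_i$. Fix $\gamma$ and then $\eta_0$ small enough. For a constant $c_3>0$, we obtain
$$2\,\mathbb E\big[\mathbb 1_{A_i}|S_i|\mathbb 1\{\delta_i\ne\delta_i^*\}\big]\ge2c_3s^2-\mathbb E[\mathbb 1_{A_i}d_iL_i].\tag{16}$$

**Step 3: What an adaptive procedure learns about $L_i$.** Let $H=\{j:m_j>M\}$, and let $L_i^H$ be the part of the sum $L_i$ indexed by $H$.

Until the procedure requests entry $M+1$ of tape $j$, its run does not depend on $\omega_j$. Thus $\mathbb 1\{j\in H\}$ and $d_i\mathbb 1\{j\notin H\}$ are functions of $\mathcal G$ and $(\omega_l)_{l\ne j}$. For $j\in F_i$, so is $\mathbb 1_{A_i}$. Given these variables $\xi_j$ has mean zero, and therefore
$$\mathbb E[\mathbb 1_{A_i}d_iL_i]=\mathbb E[\mathbb 1_{A_i}d_iL_i^H].$$

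In $\mathbb E[\mathbb 1_{A_i}(L_i^H)^2]$, split each cross term according to which index enters $H$ first. The event that $j$ enters after $l$ does not depend on $\omega_j$, so each such term vanishes. Since $\mathbb E[\xi_j^2\mid\mathcal G]\le C/M$ by (8),
$$\mathbb E[\mathbb 1_{A_i}(L_i^H)^2]\le\frac{C\eta^2}M\sum_{j\in F_i}K_{ij}^2\Pr(A_i,\ j\in H).$$
By (15) and Markov's inequality,
$$\Pr(A_i,\ j\in H)\le\Pr(|S_i|\le C_*s,\ j\in H)+Cs/C_*^2.$$
The average over $i$ of $\mathbb E[\mathbb 1_{A_i}(L_i^H)^2]$ is thus at most $Cs^3(\Xi+C_*^{-2})$. Cauchy–Schwarz and (15) give
$$\frac1N\sum_i\mathbb E[\mathbb 1_{A_i}d_iL_i]\le Cs^2\sqrt{\Xi+C_*^{-2}}\le c_3s^2,$$
once $C_*$ is large and $c_*$ is small.

**Step 4: Conclusion.** Average (16) over $i$, and apply Cauchy–Schwarz with (15) once more:
$$c_3s^2\le\frac2N\sum_i\mathbb E\big[\mathbb 1_{A_i}|S_i|\mathbb 1\{\delta_i\ne\delta_i^*\}\big]\le C\sqrt{s^3\mathcal D}.$$
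Hence $\mathcal D\ge cs$. ∎

### D.3 Proof of the lower bound in Theorem 1

**Step 1: The distant helpers.** Fix an integer $1\le n\le N/8$. Put $h=n^{-\beta}$ and
$$F_i=\{j\notin B_{i,n}:K_{ij}^2\le\kappa^2h^2/n\}.$$
By Lemma 1(iii), the squared entries of row $i$ outside $B_{i,n}$ sum to at most $\kappa^2h^2$. So $F_i$ omits at most $2n$ indices. Because $K$ is $\beta$-spread, the hypotheses of Proposition 3 hold.

Splitting according to whether $i\in B_{j,n}$, and using symmetry, also gives
$$\sum_{i:\,j\in F_i}K_{ij}^2\le2\kappa^2h^2.$$

**Step 2: The demand for help.** Define
$$X_j=h^{-2}\sum_{i:\,j\in F_i}K_{ij}^2\,\mathbb 1\{|S_i|\le C_*s\}.$$
This is an analogue of the spatial term in the priority score of [1]. Its coefficients are at most $C/n$ and sum to at most $C$. Lemma 2(iii) therefore gives $\mathbb EX_j^2\le C(s/n+s^2)$.

The budget implies $\sum_j\Pr(m_j>M)\le Nm/M$. By Cauchy–Schwarz, whichever hypotheses the procedure favors,
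$$\Xi=\frac1{Ns}\sum_j\mathbb E[X_j\mathbb 1\{m_j>M\}]\le C\sqrt{\frac mM\Big(1+\frac1{ns}\Big)}.\tag{17}$$

**Step 3: Choice of scales.** Take
$$n=\Big\lfloor\min\big\{(m/\eta^2)^{1/(2-2\beta)},\,N/8\big\}\Big\rfloor,\qquad\bar s=\frac{\eta^2n^{1-2\beta}}m.$$
Then $n\ge1$ and $n\bar s\le1$, and $\bar s$ is comparable to the minimum in (1). For a constant $\Lambda\ge2$, set $M=\lceil\Lambda^2m/(n\bar s)\rceil$. Since $\eta^2h^2=m\bar s/n$,
$$\frac{\bar s}{2\Lambda}\le s\le\frac{\bar s}\Lambda,\qquad\frac mM\le\frac1{\Lambda^2},\qquad\frac m{Mns}=\frac s{\bar s}\le\frac1\Lambda.$$
For large $\Lambda$, (17) gives $\Xi\le c_*$. Proposition 3 then gives $\mathcal D\ge c\bar s$. Section D.1 gives $\mathcal D\ge c/m$, and together they yield $\mathcal D\ge c\varepsilon$. ∎

### D.4 Proof of Theorem 3

Apply Proposition 3 with $h=1$, $F_i=\{j:j\ne i\}$, and $\chi$ the indicator of $\{i\}$. Then $s=\eta/\sqrt M$. By Lemma 2(iii),
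$$\Pr(|S_i|\le C_*s,\ m_j>M)\le Cs\Delta+\Pr(m_j>M,\ |\ell_j-t^*|>\Delta).$$
Every row and column of $(K_{ij}^2)$ sums to at most $\kappa^2$, so (2) gives $\Xi\le C\Delta$. Choosing $\Delta$ small makes $\Xi\le c_*$, and hence $\mathcal D\ge c\eta/\sqrt M$. The regret bound follows from Lemma 2(iv). ∎
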